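# One-Shot Flows from Crossing Segments: The Cauchy Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow matching with the affine process $X_t=(1-t)X_0+tX_1$ samples in one step when its flow is straight. Under finite second moments, this is known to force $X_1$ to be a function of $X_0$. We show that determinism persists for all tails lighter than $1/R$ and fails at $1/R$. In every dimension, for a Cauchy source and a set of targets that is dense in total variation among absolutely continuous measures, we construct a coupling with an exactly straight flow whose density relative to the independent coupling is smooth and bounded above and below. We then ask when the independent coupling itself is straight. On the line, this happens exactly when both endpoints are Cauchy. In higher dimensions, we determine all such targets for every isotropic stable or Student source.

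## 1 Introduction

Flow-based generative models turn a stochastic process into a transport map. The most common choice [1, 7, 8] draws $(X_0,X_1)$ from a coupling $\gamma$ of a source $P_0$ and a target $P_1$, forms the *affine process* $X_t=(1-t)X_0+tX_1$, and integrates

$$\partial_t\phi_t(x)=v_t(\phi_t(x)),\qquad \phi_0(x)=x,\qquad v_t(z)=\mathbb E[X_1-X_0\mid X_t=z].$$

If the trajectories of $\phi$ are affine in $t$, a single Euler step samples $P_1$ exactly.

Curvature is usually attributed to crossings between the training segments, and reflow and minibatch matching are designed to remove them [8, 10]. Tsimpos, Sharp and Marzouk [15, §2.1], following [14], make this precise. The flow of an affine process is straight exactly when

$$\nabla\cdot(\rho_t\Pi_t)=0,\tag{1}$$

where $\rho_t$ is the density of $X_t$ and $\Pi_t(z)=\operatorname{Cov}(X_1-X_0\mid X_t=z)$. Assuming finite second moments, they test (1) against the vector field $z$ and conclude that $\gamma$ is deterministic. To obtain straight flows with independent Gaussian endpoints, they therefore bend the sample paths.

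Equation (1), however, is local, and a constant tensor solves it. Since heavy-tailed sources are in use [16, 18], it is natural to ask:

> *Is determinism forced by the affine process, or only by the moments? If it can fail, how close to independent can the endpoints of a straight flow be?*

Our **main contributions** are the following.

1. **Straight flows from reweighted independent pairs.** For any two measures on $\mathbb R^d$ with smooth Cauchy tails, there is a weight $w$, bounded above and below, such that the coupling $w\cdot(P_0\otimes P_1)$ has an exactly straight flow (Theorem 3.3). Any Gaussian mixture becomes such a measure after an arbitrarily small Cauchy contamination.

2. **The sharp threshold.** If either marginal has $\liminf_{R\to\infty}R\,P_i(|x|>R)=0$, then straightness forces determinism (Theorem 4.1). This weakens the second-moment hypothesis of [15] to less than a first moment, and the condition is optimal.

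3. **Classification under independence.** On the line, $w\equiv1$ works if and only if both marginals are Cauchy (Theorem 4.3). In $\mathbb R^d$ we obtain a classification for isotropic stable and Student sources (Theorem 4.4).

The closest work besides [15] studies whether a flow determines its coupling. Korotin and Pammer [6] prove that it does on the line, under exponential moments. Zhang and Zheng [17] observe that the flow sees the characteristic function of $\gamma$ only along a cone. For $d\ge2$, they use this to perturb couplings that already have a density, and they prove uniqueness for deterministic Gaussian couplings. We also work on a cone of frequencies, but we start from a deterministic coupling and reach a positive density, including in $d=1$.

In risk theory, an integrable pair whose sum has the law of the comonotonic sum must be comonotonic [3]; see [4] for convex order without means. That independent Cauchy variables escape this conclusion is classical. We have not found the converse in the literature.

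### 1.1 Preliminaries

Write $V=X_1-X_0$ and $\langle z\rangle=\sqrt{1+|z|^2}$. The part of a segment inside a ball of radius $R$ has length at most $2R$, so

$$\int_0^1|V|\,\mathbf 1\{|X_t|\le R\}\,dt\le 2R.\tag{2}$$

The conditional velocity therefore makes sense without any moments.

**Definition 1.1.** A locally bounded field $v$ is a *conditional velocity* of $\gamma$ if

$$\mathbb E\int_0^1 g(t,X_t)\cdot\big(V-v_t(X_t)\big)\,dt=0$$

for every bounded Borel vector field $g$ with bounded support.

**Definition 1.2.** A coupling $\gamma$ of $P_0$ and $P_1$ belongs to $\Gamma_{\rm SL}(P_0,P_1)$ if it has a conditional velocity $v\in C^1([0,1]\times\mathbb R^d)$ with $|v_t(z)|\le L(1+|z|)$ whose flow has the form

$$\phi_t(x)=(1-t)x+tT(x).$$

We then say that $\gamma$ *generates* $T$.

These requirements on $v$ are weaker than those of [15, §2]. Each $\phi_t$ is a diffeomorphism, and Grönwall's inequality gives

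$$e^{-L}(1+|x|)\le 1+|\phi_t(x)|\le e^{L}(1+|x|).\tag{3}$$

We write $\gamma_T=(\mathrm{id},T)_\#P_0$, and $\kappa$ for the standard Cauchy law on $\mathbb R$.

## 2 A Fourier criterion for straight-line flows

This section reduces straightness to linear conditions on the coupling. Proofs are in Appendix B. We first check that the flow remains a valid sampler.

**Lemma 2.1.** If $\gamma\in\Gamma_{\rm SL}(P_0,P_1)$, then $X_t\sim(\phi_t)_\#P_0$ for all $t\in[0,1]$.

**Example 2.2.** For independent standard Cauchy variables $X_0,X_1$, a direct computation gives

$$\rho_t(z)=\frac1{\pi(1+z^2)},\qquad v_t=0,\qquad \Pi_t(z)=\frac{1+z^2}{t(1-t)}.$$

The stress $\rho_t\Pi_t$ is a positive constant in space, so (1) holds. It is not integrable, which is why the argument of [15] does not apply.

To go beyond this example, we compactify each coordinate. The substitution

$$x=-\cot(\theta/2),\qquad e^{i\theta}=\frac{x-i}{x+i},$$

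identifies $\mathbb R\cup\{\infty\}$ with $\mathbb T=\mathbb R/2\pi\mathbb Z$. It sends $\infty$ to $0$ and $\kappa$ to the normalized Haar measure $\mathfrak m$. A coupling becomes a measure in the variables $(\theta,\vartheta)\in\mathbb T^d\times\mathbb T^d$, with Fourier coefficients $\hat\gamma(n,m)=\int e^{-i(n\cdot\theta+m\cdot\vartheta)}d\gamma$. Set

$$\mathcal Q=\{(n,m)\in\mathbb Z^d\times\mathbb Z^d:\ n_km_k\ge0\text{ for every }k\},$$

and write $\mu\approx\nu$ if $\hat\mu=\hat\nu$ on $\mathcal Q$.

**Proposition 2.3.** Let $T$ be smooth and let $\phi_t=(1-t)\,\mathrm{id}+tT$ be a diffeomorphism for each $t\in[0,1]$. Suppose that $v_t=(T-\mathrm{id})\circ\phi_t^{-1}$ satisfies

$$|v_t^k(z)|\le L(1+|z_k|),\qquad k=1,\dots,d.\tag{4}$$

Let $\gamma$ be a probability measure with a bounded density relative to $\kappa^{\otimes2d}$. If $\gamma\approx\gamma_T$, then $\gamma\in\Gamma_{\rm SL}(P_0,T_\#P_0)$ and $\gamma$ generates $T$.

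The coefficients outside $\mathcal Q$ are free. We will see that they carry all the singularities of $\gamma_T$.

## 3 Existence

We begin with exactly independent endpoints and then allow a bounded weight. Proofs are in Appendix C.

### 3.1 Stable endpoint measures

The following extension of Example 2.2 is a form of the classical linearity of regression for stable sums [12].

**Proposition 3.1.** Let $P_0$ have characteristic function $\exp(-\int|\xi\cdot u|\,\Sigma(du))$ for a finite measure $\Sigma$ on the unit sphere. Let $T(x)=x_\star+\lambda x$ with $\lambda>0$, and let $P_1=T_\#P_0$. Then $P_0\otimes P_1$ belongs to $\Gamma_{\rm SL}(P_0,P_1)$ and generates $T$.

### 3.2 General endpoint measures with Cauchy tails

**Definition 3.2.** The class $\mathcal K_d$ consists of the probability measures on $\mathbb R^d$ whose density relative to $\kappa^{\otimes d}$ extends to a smooth, strictly positive function on $\mathbb T^d$.

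This class contains $(1-\epsilon)P+\epsilon\,\kappa^{\otimes d}$ for every $\epsilon\in(0,1]$ and every $P$ with a Schwartz density. The modes of $P$ may be arbitrarily far apart.

Recall that the *Knothe–Rosenblatt map* is the transport $T$ whose component $T_k$ depends only on $x_1,\dots,x_k$ and increases in $x_k$. Its deterministic coupling has a straight flow [9]. Our main theorem produces the same flow from a coupling of full support.

**Theorem 3.3.** Let $d\ge1$ and $P_0,P_1\in\mathcal K_d$. There are a constant $M$ and a smooth function $w:\mathbb R^{2d}\to[1/M,M]$ such that

$$w\cdot(P_0\otimes P_1)\in\Gamma_{\rm SL}(P_0,P_1).$$

This coupling generates the Knothe–Rosenblatt map from $P_0$ to $P_1$.

The proof has five steps. The first extends $T$ to the torus. The second shows that the Fourier coefficients of $\gamma_T$ decay rapidly on $\mathcal Q$.

The third step is the key one. On a single pair of circles, we smooth the graph of $T$ by a Poisson kernel of width $\epsilon$ in each variable separately. This spreads a density of order $\epsilon$ over the whole torus. With the right weights, the two first-order errors cancel on $\mathcal Q$. The remaining error has order $\epsilon^2$ and can be subtracted without losing positivity.

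The fourth step repeats this one coordinate at a time, and the fifth removes the remaining singular part.

**Corollary 3.4.** Let $P_0=\kappa^{\otimes d}$. For a set of targets that is dense in total variation among absolutely continuous measures, the velocity in Theorem 3.3 is also bounded and spatially Lipschitz, uniformly in time.

These flows have all the regularity of the velocity that [15] requires. Near the identity, we can also drop triangularity and take the weight close to one.

**Corollary 3.5.** Let $P_0=\kappa^{\otimes d}$, $u\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ and $T_\epsilon=\mathrm{id}+\epsilon u$. For small $\epsilon$, the map $T_\epsilon$ is generated by a coupling $w_\epsilon\cdot(P_0\otimes (T_\epsilon)_\#P_0)$ with $\sup|w_\epsilon-1|=O(\epsilon)$.

When $u$ is a gradient, $T_\epsilon$ is an optimal transport map for the quadratic cost.

**Remark 3.6.** Heavy tails do not prevent regression. By Lemma B.1, the objective

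$$\int_0^1t(1-t)\,\mathbb E_{P_0\otimes P_1}\Big[\frac{w(X_0,X_1)}{1+|X_t|^2}\,\big|u_t(X_t)-V\big|^2\Big]dt$$

is finite at the straight velocity of Theorem 3.3, and that velocity minimizes it. However, $w$ is built from the transport map, and we do not estimate $M$. The theorem is an existence result and does not remove the cost of computing a transport.

## 4 Impossibility

We now show that neither the tails nor the weight can be dispensed with. Proofs are in Appendix D.

### 4.1 Arbitrary couplings

**Theorem 4.1.** Let $\gamma\in\Gamma_{\rm SL}(P_0,P_1)$ generate $T$. If

$$\liminf_{R\to\infty}R\,P_i(|x|>R)=0$$

for $i=0$ or $i=1$, then $X_1=T(X_0)$ almost surely.

Dilating Example 2.2 makes this lower limit any positive number, so the condition is sharp. The proof tests (1) against $z/\langle z\rangle$ in place of $z$, in the spirit of the monotonicity formula for stationary varifolds [13]. It works path by path, so $\Pi_t$ need not be finite.

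### 4.2 Independent endpoints

Independence also rules out heavier tails.

**Proposition 4.2.** If $P_0\otimes P_1\in\Gamma_{\rm SL}(P_0,P_1)$ and $P_0$ is not a point mass, then there are $c,C>0$ such that $c/R\le P_i(|x|>R)\le C/R$ for $i=0,1$ and all large $R$.

On the line, the entire law is determined.

**Theorem 4.3.** Let $P_0,P_1$ be probability measures on $\mathbb R$, neither a point mass, with quantile functions $Q_0,Q_1$. The following are equivalent:

1. $P_0\otimes P_1\in\Gamma_{\rm SL}(P_0,P_1)$.
2. For independent endpoints and every $t\in[0,1]$, the quantile function of $X_t$ is $(1-t)Q_0+tQ_1$.
3. Both $P_0$ and $P_1$ are Cauchy laws, with arbitrary locations and scales.

Condition 2 involves no regularity at all. It says that the independent interpolation has the marginals of the displacement interpolation. We use the F. and M. Riesz theorem to show that the monotone map then extends to a holomorphic self-map of the half-plane. This forces the marginals to be Poisson kernels.

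**Theorem 4.4.** Let $d\ge2$, and let $P_0$ be a nondegenerate isotropic stable or Student law, Gaussians included. For an arbitrary $P_1$, we have $P_0\otimes P_1\in\Gamma_{\rm SL}(P_0,P_1)$ if and only if $P_0$ is isotropic Cauchy and $P_1$ is its image under a map $x\mapsto x_\star+\lambda x$ with $\lambda>0$.

For a Cauchy source, the flow follows the electric field generated by the target, as in Poisson flow models [16]. The proof shows that straight field lines must radiate from a single point.

## 5 Conclusion and discussion

The link between straight flows and non-crossing segments is a consequence of light tails. Below the Cauchy tail it holds in every dimension. At the Cauchy tail, a dense class of targets can be reached in one step from a coupling comparable to the independent one. On the line, exact independence is possible only for Cauchy endpoints.

**Open questions.**

1. *Complete the classification for $d\ge2$.* Are the examples of Proposition 3.1, their asymmetric analogues, and their products the only absolutely continuous ones, up to affine changes of variables?
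2. *Reach general optimal maps.* For $d\ge2$, we obtain non-triangular maps only near the identity.
3. *Quantify the weight.* How does the best $M$ grow with the dimension and with the separation of the modes?

## References

[1] M. Albergo, N. Boffi, E. Vanden-Eijnden. Stochastic interpolants: a unifying framework for flows and diffusions. arXiv:2303.08797.

[2] T. Cecil, P. Ryan. *Geometry of Hypersurfaces*. Springer, 2015.

[3] K. C. Cheung. Characterizing a comonotonic random vector by the distribution of the sum of its components. *Insurance Math. Econom.* 47, 2010.

[4] B. Côté, R. Wang. On convex order and supermodular order without finite mean. arXiv:2502.17803.

[5] P. Duren. *Theory of $H^p$ Spaces*. Academic Press, 1970.

[6] A. Korotin, G. Pammer. On the inverse flow matching problem in the one-dimensional and Gaussian cases. 2025.

[7] Y. Lipman, R. Chen, H. Ben-Hamu, M. Nickel, M. Le. Flow matching for generative modeling. ICLR, 2023.

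[8] X. Liu, C. Gong, Q. Liu. Flow straight and fast. ICLR, 2023.

[9] Y. Marzouk, Z. Ren, S. Wang, J. Zech. Distribution learning via neural differential equations: a nonparametric statistical perspective. *JMLR* 25, 2024.

[10] A.-A. Pooladian et al. Multisample flow matching. ICML, 2023.

[11] W. Rudin. *Function Theory in Polydiscs*. Benjamin, 1969.

[12] G. Samorodnitsky, M. Taqqu. *Stable Non-Gaussian Random Processes*. Chapman & Hall, 1994.

[13] L. Simon. *Lectures on Geometric Measure Theory*. ANU, 1983.

[14] P. Tsimpos, Y. Marzouk. An Eulerian perspective on straight-line sampling. 2025.

[15] P. Tsimpos, D. Sharp, Y. Marzouk. One-shot generative flows: existence and obstructions. arXiv:2604.15439.

[16] Y. Xu, Z. Liu, M. Tegmark, T. Jaakkola. Poisson flow generative models. NeurIPS, 2022.

[17] R. Zhang, X. Zheng. When does flow matching identify the coupling? arXiv:2612.50449.

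[18] K. Pandey et al. Heavy-tailed diffusion models. ICLR, 2025.

## Appendix A. Classical results used

Let $H^p$ denote the Hardy spaces of the unit disc, identified with their boundary values. The first four facts are standard; see [5].

- **(A1)** (F. and M. Riesz.) A complex measure $\nu$ on the circle with $\int z^n d\nu=0$ for all $n\ge0$ has a density in $H^1$.
- **(A2)** The quotients of $H^\infty$ functions form a field $\mathcal N$ containing $H^1$. A nonzero element has nonzero boundary values almost everywhere. In particular, elements of $\mathcal N$ are determined by their boundary values.
- **(A3)** If $h\in H^1$, then $|h(z)|\le\|h\|_{L^1}/(1-|z|)$.
- **(A4)** The Fejér means of $h\in H^\infty$ are polynomials in $z$ bounded by $\|h\|_\infty$. They converge to $h$ almost everywhere and at every point of continuity.
- **(A5)** (Levi-Civita, Segre; see [2, Ch. 3].) A connected hypersurface of Euclidean space with constant principal curvatures is an open subset of a hyperplane, a round sphere, or a spherical cylinder.

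## Appendix B. Proofs for Section 2

**Proof of Lemma 2.1.** For $f\in C_c^\infty(\mathbb R^d)$, the function $u(t,z)=f(\phi_t^{-1}(z))$ is $C^1$, has compact support, and solves $\partial_tu+v\cdot\nabla u=0$. Hence

$$u(s,X_s)-f(X_0)=\int_0^s\nabla u(t,X_t)\cdot(V-v_t(X_t))\,dt.$$

The right side has mean zero by Definition 1.1. Thus $\phi_s^{-1}(X_s)\sim P_0$. ∎

**Lemma B.1.** Let $Y,Y'$ be independent with law $\kappa$, let $0<s<1$, and let $Z=(1-s)Y+sY'$. Then $Z\sim\kappa$, and for every bounded interval $I$,

$$\mathbb E[Y^2;Z\in I]\le\frac{|I|}{\pi(1-s)},\qquad \mathbb E[Y'^2;Z\in I]\le\frac{|I|}{\pi s}.$$

*Proof.* The law of $Z$ follows from its characteristic function. Since $y^2\kappa(dy)\le dy/\pi$, the second expectation is at most $\pi^{-1}\,\mathbb E\,|\{y:(1-s)Y+sy\in I\}|=|I|/(\pi s)$. The first is symmetric. ∎

By (2) and Fubini's theorem, Definition 1.1 holds as soon as

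$$\mathbb E\big[(V-v_t(X_t))f(X_t)\big]=0\qquad\text{for all }0<t<1,\ f\in C_c^\infty(\mathbb R^d).\tag{5}$$

**Proof of Proposition 2.3.**

***Step 1: Marginals.*** For $a\ge0$, the function $e^{iax}$ is bounded and holomorphic in the upper half-plane. As a function of $e^{i\theta}$, it therefore lies in $H^\infty$, and it is continuous for $\theta\ne0$. By (A4), it is a bounded pointwise limit on $\mathbb R$ of trigonometric polynomials with nonnegative frequencies. For $a\le0$, the same holds with nonpositive frequencies.

Multiplying over coordinates, we see that the characteristic functions of $\gamma$ and $\gamma_T$ agree at $(\xi,\eta)$ whenever $\xi_k\eta_k\ge0$ for all $k$. Consequently, for every $\mathbf t\in[0,1]^d$, the vector

$$Z_{\mathbf t}=\big((1-t_k)X_{0,k}+t_kX_{1,k}\big)_{k\le d}$$

has the same law under $\gamma$ and $\gamma_T$. In particular, the two measures have the same marginals and the same law of $X_t$.

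***Step 2: Velocity.*** Fix $k$ and $t\in(0,1)$, and put

$$J(f)=\mathbb E_\gamma\big[(V_k-v^k_t(X_t))f(X_t)\big]=\mathbb E_\gamma[V_kf(X_t)]-\mathbb E_{\gamma_T}[V_kf(X_t)].$$

The second equality uses Step 1 and the fact that $V=v_t(X_t)$ under $\gamma_T$.

For $f\in C_c^\infty$, the variable $V_k\,\partial_kf(Z_{\mathbf t})$ is bounded in $L^2$, locally uniformly in $t_k\in(0,1)$. This follows from Lemma B.1 under $\gamma$ and from (4) under $\gamma_T$. We may therefore differentiate the identity $\mathbb E_\gamma f(Z_{\mathbf t})=\mathbb E_{\gamma_T}f(Z_{\mathbf t})$ in $t_k$ at $\mathbf t=(t,\dots,t)$. This gives $J(\partial_kf)=0$.

Applying this to $\int_0^Rf(\cdot-se_k)\,ds$ yields $J(f)=J(f(\cdot-Re_k))$. The translated function vanishes unless $X_{t,k}$ lies in an interval $I_R$ of fixed length around $R$. By Lemma B.1 and (4),

$$\gamma(X_{t,k}\in I_R)=O(R^{-2}),\qquad \mathbb E_\gamma\big[(V_k-v_t^k(X_t))^2;\,X_{t,k}\in I_R\big]=O(1).$$

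Cauchy–Schwarz gives $J(f)=O(1/R)$. Hence $J(f)=0$, which is (5). ∎

## Appendix C. Proofs for Section 3

**Proof of Proposition 3.1.** Let $Y,Y'$ be independent with law $P_0$, and let $Z_s=(1-s)Y+sY'$. Each coordinate of $Y$ is a multiple of a standard Cauchy variable. By Lemma B.1, for $f\in C_c^\infty$, the function $s\mapsto\mathbb E[(Y'-Y)f(Z_s)]$ is well defined and continuous on $(0,1)$.

For $s=k/n$, take independent $Y_1,\dots,Y_n\sim P_0$. By stability, we may realize $Y'$ as the average of the first $k$ and $Y$ as the average of the rest. Then $Z_s$ is the average of all $n$. The variables $Y_if(Z_s)$ are integrable by Lemma B.1, and they have equal means by symmetry. So the function above vanishes at rational $s$, and hence everywhere. It follows that $Y$ and $Y'$ both have conditional mean $Z_s$ given $Z_s$.

Now put $X_0=Y$, $X_1=x_\star+\lambda Y'$ and $\sigma_t=1-t+t\lambda$. Then $X_t=tx_\star+\sigma_tZ_s$ with $s=t\lambda/\sigma_t$. Thus (5) holds with

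$$v_t(z)=x_\star+(\lambda-1)(z-tx_\star)/\sigma_t,$$

whose flow is $\phi_t(x)=tx_\star+\sigma_tx$. ∎

**Proof of Theorem 3.3.** Let $p_0,p_1$ be the densities of $P_0,P_1$ on $\mathbb T^d$. Write $\mu\succeq\nu$ if $\mu\approx\nu+\alpha$ for some nonnegative measure $\alpha$. This relation is transitive.

***Step 1: The map on the torus.*** The conditional densities of $\theta_k$ given $\theta_{<k}$ are smooth and positive under $p_0$ and $p_1$. Integrating them from $\theta_k=0$ shows that the Knothe–Rosenblatt map $T$ extends to a smooth triangular diffeomorphism $\tau$ of $\mathbb T^d$. Each $\tau_k(\theta_{<k},\cdot)$ is an orientation-preserving circle diffeomorphism that fixes $0$.

By compactness, $\partial_k\tau_k$ is bounded above and below. Since $\langle x_k\rangle=1/|\sin(\theta_k/2)|$, the quantities $\langle T_k(x)\rangle$ and $\langle x_k\rangle$ are uniformly comparable. Moreover, $T_k(x)$ has the sign of $x_k$ once $|x_k|$ exceeds a fixed constant. Hence every $\phi_t$ is a triangular diffeomorphism of $\mathbb R^d$, and (4) holds.

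By Proposition 2.3, it suffices to find a smooth positive function $q$ on $\mathbb T^{2d}$ with $q\,\mathfrak m^{2d}\approx\gamma_T$. We then take $w=q/(p_0\otimes p_1)$.

***Step 2: Decay on $\mathcal Q$.*** We have

$$\hat\gamma_T(n,m)=\int e^{-i(n\cdot\theta+m\cdot\tau(\theta))}p_0(\theta)\,d\mathfrak m^d(\theta).$$

The phase has gradient $n+\nabla\tau^{\top}m$. Let $(n,m)\neq0$ be a real vector with $n_km_k\ge0$ for all $k$, and let $k$ be the last index with $(n_k,m_k)\neq0$. By triangularity, the $k$th component of the gradient is $n_k+m_k\partial_k\tau_k\ne0$. Compactness gives

$$|n+\nabla\tau^\top m|\ge c\,|(n,m)|\qquad\text{on }\mathcal Q.$$

Repeated integration by parts shows that $\hat\gamma_T$ decays faster than any power on $\mathcal Q$. The same is true with any smooth amplitude in place of $p_0$. In particular,

$$g=\sum_{(n,m)\in\mathcal Q}\hat\gamma_T(n,m)\,e^{i(n\cdot\theta+m\cdot\vartheta)}$$

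is smooth. It is real because $\mathcal Q=-\mathcal Q$.

***Step 3: Spreading one graph.*** In this step $d=1$. Let $\tau$ be any smooth orientation-preserving circle diffeomorphism, and let $\mu_0=(\mathrm{id},\tau)_\#\mathfrak m$. We claim that

$$\mu_0\succeq c\,\mathfrak m^2\qquad\text{for some }c>0.\tag{6}$$

Put $\mu_1=\tau'(\theta)\mu_0$. Then $n\hat\mu_0+m\hat\mu_1=\int(n+m\tau')e^{-i(n\theta+m\tau)}d\mathfrak m=0$, because the integrand is a derivative. On $\mathcal Q$ the integers $n$ and $m$ have a common sign, so

$$|n|\,\hat\mu_0(n,m)+|m|\,\hat\mu_1(n,m)=0\qquad\text{on }\mathcal Q.\tag{7}$$

The Poisson kernel $K_\epsilon(s)=\sum_ne^{-\epsilon|n|}e^{ins}$ satisfies $K_\epsilon\ge\tanh(\epsilon/2)$. Convolve $\mu_0$ with it in the first variable and $\mu_1$ with it in the second. The sum of the two results has density

$$\nu(\theta,\vartheta)=K_\epsilon(\theta-\tau^{-1}(\vartheta))\,(\tau^{-1})'(\vartheta)+K_\epsilon(\vartheta-\tau(\theta))\,\tau'(\theta).$$

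Thus $\nu\ge c_1\epsilon$ for $\epsilon\le1$, and $\hat\nu=e^{-\epsilon|n|}\hat\mu_0+e^{-\epsilon|m|}\hat\mu_1$. By (7), on $\mathcal Q$,

$$\hat\nu-\hat\mu_0-\hat\mu_1=\big(e^{-\epsilon|n|}-1+\epsilon|n|\big)\hat\mu_0+\big(e^{-\epsilon|m|}-1+\epsilon|m|\big)\hat\mu_1.$$

Let $r$ be the real function with these Fourier coefficients on $\mathcal Q$ and zero coefficients elsewhere. By Step 2,

$$\sup|r|\le\frac{\epsilon^2}2\sum_{\mathcal Q}\big(n^2|\hat\mu_0|+m^2|\hat\mu_1|\big)=C_1\epsilon^2<\infty.$$

For small $\epsilon$ we therefore have $\nu-r\ge c_1\epsilon/2$, while $(\nu-r)\mathfrak m^2\approx\mu_0+\mu_1=(1+\tau')\mu_0$. Choose $\delta>0$ with $\delta(1+\tau')\le1$. Then

$$\tilde\mu=\big(1-\delta(1+\tau')\big)\mu_0+\delta(\nu-r)\,\mathfrak m^2$$

satisfies $\tilde\mu\approx\mu_0$ and $\tilde\mu\ge(\delta c_1\epsilon/2)\,\mathfrak m^2$. This proves (6).

If $\tau$ depends smoothly on a parameter in a compact manifold, then $c_1,C_1,\epsilon,\delta$ can be chosen independently of the parameter, and $\tilde\mu$ depends measurably on it.

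***Step 4: Induction over coordinates.*** Let $G_k$ be the following probability measure on $\mathbb T^{2d}$. The variables $\theta_1,\dots,\theta_d,\vartheta_{k+1},\dots,\vartheta_d$ are independent and uniform, and $\vartheta_j=\tau_j(\theta_{\le j})$ for $j\le k$. Then $G_0=\mathfrak m^{2d}$ and $\gamma_T\ge(\min p_0)\,G_d$.

Under $G_k$, condition on $\theta_{<k}$. The first $k-1$ pairs are then fixed, and the later pairs are independent and uniform. The pair $(\theta_k,\vartheta_k)$ has the law $\mu_0$ of Step 3 for the map $\tau_k(\theta_{<k},\cdot)$.

Replace this law by $\tilde\mu$ and integrate over $\theta_{<k}$. No Fourier coefficient with $n_km_k\ge0$ changes, so $G_k\succeq c\,G_{k-1}$. By transitivity, there is a measure $\gamma'\approx\gamma_T$ with $\gamma'\ge c_*\mathfrak m^{2d}$ for some $c_*>0$.

***Step 5: Smoothing.*** Measures with spectrum outside $\mathcal Q$ are, for $d=1$, pluriharmonic after a reflection. The device of adding one to change a measure's singular part comes from [11].

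Let $H_\delta$ be a smooth nonnegative approximate identity on $\mathbb T^{2d}$, and set

$$q=\gamma'*H_\delta+g-g*H_\delta.$$

This function is smooth. On $\mathcal Q$ we have $\hat\gamma'=\hat g=\hat\gamma_T$, so $\hat q=\hat\gamma_T$ there. Finally, $q\ge c_*-\sup|g-g*H_\delta|$, which is positive for small $\delta$. ∎

**Proof of Corollary 3.4.** The class $\mathcal K_d$ is dense, because smooth positive densities are dense among probability densities in $L^1(\mathbb T^d)$. Factor such a density into conditionals $p_k(\theta_k\mid\theta_{<k})$.

Let $\chi_\delta(\theta_k)\in[0,1]$ be a smooth cutoff, equal to $1$ near $0$ and supported in $(-\delta,\delta)$. Replace $p_k$ by

$$\chi_\delta+N(\theta_{<k})(1-\chi_\delta)p_k,$$

where $N$ restores unit mass. As $\delta\to0$, we have $N\to1$ uniformly, and the new densities converge in $L^1$ to the original one.

For the modified target, $\tau_k(\theta)=\theta_k$ when $\theta_k$ is near $0$. Thus $T_k(x)-x_k$ is a smooth function of $(\theta_{<k},x_k)\in\mathbb T^{k-1}\times\mathbb R$ with compact support. It follows that $T-\mathrm{id}$ and $\nabla T$ are bounded. The matrix $\nabla\phi_t$ is triangular with diagonal bounded below, so its inverse is bounded too. Hence $v_t=(T-\mathrm{id})\circ\phi_t^{-1}$ is bounded and uniformly Lipschitz. ∎

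**Proof of Corollary 3.5.** The map $T_\epsilon$ extends to a map $\tau_\epsilon$ of the torus that is smooth in $(\epsilon,\theta)$, with $\tau_0=\mathrm{id}$. On $\mathcal Q$ we have $|n+m|\ge|(n,m)|$, so the gradient bound of Step 2 holds uniformly for small $\epsilon$.

Therefore $\hat\gamma_{T_\epsilon}$ and $\partial_\epsilon\hat\gamma_{T_\epsilon}$ decay rapidly on $\mathcal Q$, uniformly in $\epsilon$. The function $g_\epsilon$ of Step 2 thus equals $g_0+O(\epsilon)$ uniformly. We have $g_0=1$, since $n+m=0$ on $\mathcal Q$ only at the origin.

The velocity is bounded, so Proposition 2.3 applies to $\gamma=g_\epsilon\mathfrak m^{2d}$. The target density on the torus is also $1+O(\epsilon)$, which gives the bound on $w_\epsilon$. ∎

## Appendix D. Proofs for Section 4

**Proof of Theorem 4.1.** Fix $\chi\in C_c^\infty(B_2)$ equal to $1$ near $\overline{B_1}$. For $R\ge1$, set $\psi_R(z)=\langle z\rangle\chi(z/R)$. Then $|\psi_R|\le CR$ and $\|\nabla^2\psi_R(z)\|\le C/\langle z\rangle$. Writing $v$ for $v_t(X_t)$, define

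$$h_R=\int_0^1t(1-t)\,\nabla^2\psi_R(X_t)[V-v,\,V-v]\,dt.$$

Expand the square, and integrate the $[V,V]$ term by parts twice. This gives $h_R=A_R-2B_R$, where

$$A_R=\psi_R(X_0)+\psi_R(X_1)-\int_0^1\Big(2\psi_R(X_t)+t(1-t)\nabla^2\psi_R(X_t)[v,v]\Big)dt,$$

$$B_R=\int_0^1t(1-t)\,\nabla^2\psi_R(X_t)[v,\,V-v]\,dt.$$

The field $\nabla^2\psi_R\,v$ is bounded uniformly in $R$ and supported in $B_{2R}$. Together with (2), this gives $|A_R|+|B_R|\le CR$ on every path.

By Definition 1.1, $\mathbb EB_R=0$. The mean of $A_R$ depends only on the laws of the $X_t$, so by Lemma 2.1 it can be computed under $\gamma_T$. There $V=v$, so $h_R=B_R=A_R=0$. We conclude that $\mathbb Eh_R=0$ under $\gamma$.

Define $h$ like $h_R$, with $\langle z\rangle$ in place of $\psi_R$. The Hessian of $\langle z\rangle$ is positive definite, so $h\ge0$. On the event $E_R=\{|X_0|\le R,\ |X_1|\le R\}$ we have $h_R=h$. Therefore

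$$\mathbb E[h;E_R]=-\mathbb E[h_R;E_R^c]\le CR\,\mathbb P(E_R^c).$$

By (3) and Lemma 2.1, $\mathbb P(E_R^c)\le2P_i(|x|>R/C)$ for large $R$ and either $i$. Monotone convergence now gives

$$\mathbb Eh\le C\liminf_{R\to\infty}R\,P_i(|x|>R)=0.$$

So, almost surely, the path $t\mapsto X_t$ solves the flow equation. By uniqueness, $X_1=T(X_0)$. ∎

**Proof of Proposition 4.2.** Suppose the lower bound fails. Then Theorem 4.1 gives $X_1=T(X_0)$. By independence $X_1$ is constant, and since $T$ is injective, so is $X_0$. This is excluded.

For the upper bound, Lemma 2.1 shows that $X_0+bX_1$ and $X_0+bT(X_0)$ have the same law for every $b>0$. Take a nonzero $f\in C_c^\infty$ with $f\ge0$. The function $F(u)=\mathbb Ef(X_0+u)$ is continuous, not identically zero, and vanishes at infinity. Translate $f$ so that $F$ is maximal at $0$, and choose $K$ with $F\le F(0)/2$ outside $B_K$.

Since $T$ grows at most linearly, $\sup_x|f(x+bT(x))-f(x)|\le Cb$ for small $b$. Hence

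$$F(0)-Cb\le\mathbb EF(bX_1)\le F(0)-\tfrac12F(0)\,P_1(|x|>K/b).$$

This proves the bound for $P_1$, and (3) transfers it to $P_0$. ∎

**Proof of Theorem 4.3.** Proposition 3.1, after a translation, gives $3\Rightarrow1$. If 1 holds, each $\phi_t$ is increasing, and Lemma 2.1 gives 2. We prove $2\Rightarrow3$.

***Step 1: Factorization.*** Let $U$ be uniform on $(0,1)$. Condition 2 implies

$$\mathbb Ee^{iaQ_0(U)+ibQ_1(U)}=\mathbb Ee^{iaQ_0(U)}\,\mathbb Ee^{ibQ_1(U)}\qquad(a,b\ge0).$$

Let $\zeta$ and $\omega$ be the images of $Q_0(U)$ and $Q_1(U)$ under the map

$$x\mapsto\frac{x-i}{x+i}=1-2\int_0^\infty e^{-a}e^{iax}\,da.$$

Every power of this map is the Fourier transform of a finite measure on $[0,\infty)$. Hence

$$\mathbb E[\zeta^n\omega^m]=\mathbb E\zeta^n\,\mathbb E\omega^m\qquad(n,m\ge0).\tag{8}$$

Put $\beta_m=\mathbb E\omega^m$. By (A1), the measure $A\mapsto\mathbb E[\omega^m-\beta_m;\ \zeta\in A]$ has a density $h_m\in H^1$.

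***Step 2: No atoms.*** Suppose $P_0$ has an atom, corresponding to an interval $I\subset(0,1)$ of values of $U$. Let $u_0$ be the left endpoint of $I$, and note that $0<|I|<1$.

The measures of Step 1 have no atoms. So conditioning on $U\in I$ changes none of the moments of $\omega$, and hence does not change its law. Every value $s\in(0,1)$ of the distribution function of $P_1$ must then satisfy $|I\cap(0,s)|=s|I|$. This forces $s=u_0/(1-|I|)$.

Thus $P_1$ consists of two atoms, one of which corresponds to the interval $(0,s)$. Apply the same argument to that interval, with the roles exchanged. Its left endpoint is $0$, so the distribution function of $P_0$ takes no value in $(0,1)$. This contradicts the assumption that $P_0$ is not a point mass. By symmetry, neither law has atoms.

***Step 3: Holomorphic extension.*** Now $U$ is a function of $\zeta$, so $\omega=W(\zeta)$ for a Borel function $W$ of modulus one. Since $|\beta_1|<1$, the law of $\zeta$ has the density $p=h_1/(W-\beta_1)$. This density is positive almost everywhere by (A2), and

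$$(W^m-\beta_m)\,p=h_m\qquad(m\ge0).$$

Choose a nonzero polynomial $\pi$ of degree at most two with $\mathbb E\pi(\omega)=\mathbb E[\omega\pi(\omega)]=0$. Both $\pi(W)p$ and $W\pi(W)p$ are linear combinations of the $h_m$. The first is nonzero, because $\omega$ has no atoms. Their quotient $W$ therefore lies in $\mathcal N$, and so does $p=h_1/(W-\beta_1)$.

Choose a nonzero $k\in H^\infty$ with $kp\in H^\infty$. For every $m$, the function

$$W^mkp=kh_m+\beta_mkp$$

lies in $H^1$ and has norm at most $\|k\|_\infty$. By (A2) and (A3), the meromorphic extension of $W$ satisfies

$$|W(z)|^m\,|(kp)(z)|\le\frac{\|k\|_\infty}{1-|z|}\qquad\text{for all }m,$$

away from its poles. Letting $m\to\infty$ gives $|W|\le1$ outside a discrete subset of the disc. Hence $W\in H^\infty$.

***Step 4: Identification.*** By (A4), $\omega^n=W(\zeta)^n$ is a bounded almost sure limit of polynomials in $\zeta$. Passing to the limit in (8) with $m=1$ gives $\beta_{n+1}=\beta_n\beta_1$.

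Thus $\beta_n=\beta_1^n$ for all $n\ge0$, and the law of $\omega$ is the Poisson kernel of the disc at $\beta_1$. Its pullback to the line is a Poisson kernel of the half-plane, which is a Cauchy law. So $P_1$ is Cauchy, and by symmetry so is $P_0$. ∎

**Proof of Theorem 4.4.** Sufficiency is Proposition 3.1. For necessity, Proposition 4.2 excludes every stable or Student law except those of index one, which are isotropic Cauchy. After translating and dilating both endpoints, we may assume that $P_0$ has density $c_d\langle x\rangle^{-d-1}$.

***Step 1: A harmonic field with straight field lines.*** On the half-space $\{(a,z):a>0\}\subset\mathbb R^{d+1}$, define

$$E=(\rho,j)=c_d\int\frac{(a,\,z-y)}{|(a,\,z-y)|^{d+1}}\,P_1(dy).$$

This field is real analytic, curl-free and divergence-free, and $\rho>0$. For $a=(1-t)/t$, the function $\rho(a,\cdot)$ is the density of $X_t/t=X_1+aX_0$, and $j/\rho$ is the conditional mean of $X_0$ given that vector.

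Since $X_0=X_t-tV$, straightness shows that this conditional mean equals $x$ at the point $z=T(x)+ax$. The identity holds almost everywhere, and hence everywhere by continuity. So the rays

$$a\mapsto(a,\,T(x)+ax)$$

fill the half-space, and along each of them $E=\rho\cdot(1,x)$.

***Step 2: Constant principal curvatures.*** Let $N=E/|E|$, and let $\alpha$ be the corresponding one-form. Because $E$ is curl-free, $\alpha\wedge d\alpha=0$. Because $N$ is a unit field with straight integral curves, $\iota_Nd\alpha=0$. Contracting the first identity with $N$ gives $d\alpha=0$. Thus $N=\nabla r$ for a function $r$ with $|\nabla r|=1$.

Since $E=|E|\nabla r$ is curl-free, $|E|$ is locally a function of $r$. Since $E$ is divergence-free, the same is true of $\Delta r$.

Take a small connected piece $S$ of a level set of $r$, with principal curvatures $k_1,\dots,k_d$. At distance $s$ along the normal,

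$$\Delta r=\sum_i\frac{k_i}{1+sk_i}.$$

For small $s$, this does not depend on the base point. Expanding in $s$ shows that all power sums of the $k_i$ are constant on $S$, and hence so are the $k_i$.

***Step 3: A point source.*** Each ray meets $S$ at most once, and distinct rays have distinct directions. So the Gauss map of $S$ is injective, which excludes hyperplanes and cylinders. By (A5), $S$ lies in a sphere, with some center $(-\lambda,x_\star)$.

Then $E(a,z)$ is parallel to $(a+\lambda,\,z-x_\star)$ on an open set. By analyticity, this holds on the whole half-space. Along the ray indexed by $x$, it reads

$$T(x)+ax-x_\star=(a+\lambda)x.$$

Hence $T(x)=x_\star+\lambda x$. Finally, $\lambda>0$ because every $\phi_t$ is invertible, and $P_1=T_\#P_0$ by Lemma 2.1. ∎
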